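\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Cy}[Tm]{Corollary}
\title[A short proof of ``wrong'' side interpolation]
{A short proof of ``wrong'' side interpolation by positive real
rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alpay and Lewkowicz showed that arbitrary values at $m$ distinct nodes in
the open left half plane are attained by a positive real rational function
of degree at most $m$, provided the data are closed under complex
conjugation. We write such a function in closed form and check it by the
triangle inequality. We also recover their parametrization, in $\R^{2m+3}$,
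of a subset of the solutions. For this we use one application of the
Schwarz--Pick lemma, which in addition bounds the thresholds of that
parametrization explicitly.
\end{abstract}
\maketitle

\section{Introduction}

\noindent{\bf Problem Formulation}
\medskip

Write $\CC_r$ and $\CC_l$ for the open right and left half planes, and $z^*$
for the conjugate of $z$. A real rational function is {\em positive real} if
it is analytic in $\CC_r$ and has non-negative real part there. Its
{\em degree} is the larger of the degrees of its numerator and denominator,
in lowest terms. Given $m\geq1$ distinct nodes $x_1,\ldots,x_m$ and values
$y_1,\ldots,y_m\in\CC$, one looks for positive real functions $f$ of low
degree with
\begin{equation}\label{eq:interp}
f(x_j)=y_j,\qquad j=1,\ldots,m.
\end{equation}
Call $v\in\CC^m$ {\em symmetric} if $v_k=v_j^*$ whenever $x_k=x_j^*$
(including the case $k=j$). Since $f$ is to be real, we always assume that
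the data are closed under conjugation: the conjugate of a node is a node,
and $(y_1,\ldots,y_m)$ is symmetric. The symmetric vectors then form a real
vector space of dimension $m$.
\medskip

The answer depends on where the nodes lie. Nodes in $\CC_r$ give the
Nevanlinna--Pick problem, whose solvability is decided by the Pick matrix,
see \cite{BGR,YS}. For nodes on the imaginary axis see
\cite[Chapter 21]{BGR} and \cite{ZL}. For nodes in $\CC_l$, Alpay and
Lewkowicz \cite{AL} proved that a solution of degree at most $m$ always
exists. They described four families of such solutions by $2m+3$ real
parameters; two of the families require all $y_j$ to be non-zero. Their
proof, the only one known to us, first constructs a strictly positive real
function $\Delta$ vanishing at the nodes and an interpolant $p$ with the
same denominator. It then bounds $\re\Delta$ away from zero, so that
$p+r\Delta$ is positive real for large $r$.
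\medskip

{\em Here we show directly that, for distinct nodes in $\CC_l$ and data
closed under conjugation,
\begin{equation}\label{eq:explicit}
f(s)=\frac{t+\sum\limits_{j=1}^m\dfrac{y_j}{s-x_j}}
{t+\sum\limits_{j=1}^m\dfrac{1}{s-x_j}}\,,
\qquad\text{with any}\quad
t\geq\sum_{j=1}^m\frac{1+|y_j|}{|\re x_j|}\,,
\end{equation}
is a positive real solution of \eqref{eq:interp} of degree at most $m$.
A second short argument gives the whole parametrization of \cite{AL}.}
\medskip

The idea is that the poles in \eqref{eq:explicit} dominate at the nodes,
whatever $t$ is, while $t$ dominates throughout $\CC_r$. There $f$ is a
quotient of two numbers close to $t$, and so has positive real part. This
uses no property of positive real functions beyond their definition.
\medskip

Several ingredients are borrowed. The quotient \eqref{eq:explicit} is a form
of the classical barycentric formula, see \cite{AA,SW}. With denominators
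cleared, it is also the formula used in \cite{AL}, so our contribution is
the argument and the explicit bounds, and not a new class of interpolants.
The four families and the expression \eqref{eq:threshold} for their
thresholds come from \cite{AL}. The phase inequality in
Lemma~\ref{La:phase} is due to Brune \cite{Br}. In model reduction,
barycentric weights have been chosen to make an interpolant stable, either
by placing its poles \cite{AG} or by imposing a positive realness condition
on the denominator \cite{BGAG}.
\medskip

Section~\ref{sec:recipe} has three steps. Step~1 checks the interpolation
conditions and the degree. Step~2 checks positivity, which completes the
proof of existence. Step~3, which does not depend on Step~2, gives the
parametrization. Section~\ref{sec:examples} contains examples and a
comparison with the original proof.

\section{A Shorter Recipe}\label{sec:recipe}

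Throughout this section the nodes are distinct and lie in $\CC_l$, and the
data are closed under conjugation. In particular,
\begin{equation}\label{eq:dist}
|s-x_j|>|\re x_j|>0\qquad\text{for all } s\in\CC_r .
\end{equation}

\subsection{Step 1: Interpolating functions}

For $b,r\in\R$ and a symmetric vector $c$, put
\begin{equation}\label{eq:HD}
H(s)=\sum_{j=1}^m\frac{c_jy_j}{s-x_j}\,,\qquad
D(s)=b+\sum_{j=1}^m\frac{c_j}{s-x_j}\,.
\end{equation}
We call $c$ a {\em weight vector} if it is symmetric and has no zero entry.
In that case $D\not\equiv0$, and we set
\begin{equation}\label{eq:f}
f=\frac{r+H}{D}\,.
\end{equation}

\begin{La}\label{La:interp}
For every weight vector $c$ and all $b,r\in\R$, the function \eqref{eq:f} is
real, has degree at most $m$, and satisfies \eqref{eq:interp}.
\end{La}

\begin{proof}
Conjugating the coefficients permutes the terms of each sum in
\eqref{eq:HD}, so $f$ is real. Multiplication by $\prod_j(s-x_j)$ turns
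$r+H$ and $D$ into polynomials of degree at most $m$. Multiplying both by
$s-x_j$ instead, and letting $s\to x_j$, gives $f(x_j)=c_jy_j/c_j=y_j$.
\end{proof}

\subsection{Step 2: Positive real interpolating functions in closed form}

\begin{Tm}\label{Tm:exist}
Let $c$ be any weight vector, and let $b,r>0$ be so large that
\begin{equation}\label{eq:small}
\sum_{j=1}^m\frac{|c_j|}{|\re x_j|}
\left(\frac1b+\frac{|y_j|}{r}\right)\leq1 .
\end{equation}
Then \eqref{eq:f} is a positive real solution of \eqref{eq:interp} of degree
at most $m$. In particular so is \eqref{eq:explicit}, which is the case
$c_1=\cdots=c_m=1$, $b=r=t$.
\end{Tm}

\begin{proof}
Fix $s\in\CC_r$ and write $r+H(s)=r(1+u)$ and $D(s)=b(1+v)$. By
\eqref{eq:dist} and \eqref{eq:small} we have $|u|+|v|<1$. Hence
$D(s)\neq0$ and $|u-v|<1<|2+u+v|$, so that
\[
\re f(s)=\frac rb\,\re\frac{1+u}{1+v}
=\frac rb\cdot\frac{|2+u+v|^2-|u-v|^2}{4\,|1+v|^2}>0 .
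\]
Lemma~\ref{La:interp} gives the rest.
\end{proof}

\subsection{Step 3: The parametrization}

We now fix $D$ and ask exactly which $r$ make $f$ positive real. We use the
Schwarz--Pick lemma in its half plane form: every analytic map
$g:\CC_r\to\CC_r$ satisfies
\begin{equation}\label{eq:SP}
\left|\frac{g(z)-g(w)}{g(z)+g(w)^*}\right|\leq
\left|\frac{z-w}{z+w^*}\right|,\qquad z,w\in\CC_r .
\end{equation}

\begin{La}[Brune]\label{La:phase}
If $g\not\equiv0$ is positive real, then $g$ has no zero in $\CC_r$, the
function $1/g$ is positive real, and
\[
\frac{\re g(z)}{|g(z)|}\geq\frac{\re z}{|z|}\,,\qquad z\in\CC_r .
\]
\end{La}

\begin{proof}
The function $g$ is either a positive constant or an open map. So it takes
$\CC_r$ into $\CC_r$, and then so does $1/g$. Taking $w=z^*$ in
\eqref{eq:SP} gives $|\im g(z)|/|g(z)|\leq|\im z|/|z|$, which is the stated
inequality.
\end{proof}

Let $K$ be the set of pairs $(b,c)$, with $b\in\R$ and $c$ symmetric, such
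that $D(s-\epsilon)$ is positive real for some $\epsilon>0$. In the
terminology of \cite{AL}, $D$ is {\em strictly positive real}. The set $K$
does not depend on the values $y_j$.

\begin{Tm}\label{Tm:param}
{\rm(i)} The set $K$ is a convex cone. It contains every pair $(b,c)$ in
which $b\geq0$ and $c$ is symmetric with non-negative entries.

{\rm(ii)} Let $(b,c)\in K$, where $c$ is a weight vector, and let
$\epsilon>0$ be such that $D(s-\epsilon)$ is positive real. Put
$\Delta=1/D$ and $p=H/D$. Then the interpolant $f=p+r\Delta$ of
\eqref{eq:f} is positive real if and only if $r\geq\underline r$, where
\begin{equation}\label{eq:threshold}
\underline r:=\sup_{s\in\CC_r}\frac{-\re p(s)}{\re\Delta(s)}\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:bound}
0\leq\underline r\leq R:=\frac1\epsilon\sum_{j=1}^m|c_jy_j|
\left(1+\frac{|x_j+\epsilon|}{|\re x_j|}\right).
\end{equation}
\end{Tm}

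\begin{proof}
(i) The function $D$ is linear in $(b,c)$, and for a non-negative
combination of two elements of $K$ the smaller of the two $\epsilon$ works.
For the second claim take $\epsilon=\min_j|\re x_j|$: each $1/(s-x_j)$ has
positive real part when $\re s>-\epsilon$.

(ii) By Lemma~\ref{La:phase}, $g(z)=\Delta(z-\epsilon)$ is positive real.
Thus $\Delta$ and $p=H\Delta$ are analytic in $\CC_r$, and $\re\Delta>0$
there. Dividing the inequality $\re p+r\re\Delta\geq0$ by $\re\Delta$ gives
the criterion $r\geq\underline r$.

For $s\in\CC_r$, apply Lemma~\ref{La:phase} to $g$ at $z=s+\epsilon$. This
gives
\[
\frac{|p(s)|}{\re\Delta(s)}
=|H(s)|\,\frac{|\Delta(s)|}{\re\Delta(s)}
\leq|H(s)|\,\frac{|s+\epsilon|}{\epsilon}\leq R,
\]
where the last step uses $|s+\epsilon|\leq|s-x_j|+|x_j+\epsilon|$ and
\eqref{eq:dist}. Hence $\underline r\leq R$. For real $s>0$ the quotient in
\eqref{eq:threshold} equals $-H(s)$, which tends to $0$ as $s\to+\infty$.
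Hence $\underline r\geq0$.
\end{proof}

The families of \cite{AL} correspond to two sections of the cone $K$:
\[
K_0=\Big\{c:\ (0,c)\in K,\ \sum_jc_j=1\Big\},\qquad
K_1=\{c:\ (1,c)\in K\}.
\]
We regard $K_0$ as a subset of $\R^{m-1}$ and $K_1$ as a subset of $\R^m$.

\begin{Cy}\label{Cy:families}
The sets $K_0$ and $K_1$ are convex, and both contain the weight vector
$(\frac1m,\ldots,\frac1m)$. The set $K_1$ is closed under adding symmetric
vectors with non-negative entries. For $b\in\{0,1\}$ and every weight vector
$c\in K_b$ the following hold.
\begin{itemize}
\item[(i)] The function $f_b:=(r+H)/D$ solves \eqref{eq:interp} and has
degree at most $m$. It is positive real exactly when $r\geq\underline r$,
and $0\leq\underline r<\infty$.
\item[(ii)] Suppose that no $y_j$ is zero. Define $\hat H$ and
$\underline{\hat r}$ as $H$ and $\underline r$, with $1/y_j$ in place of
$y_j$. For $\hat r\in\R$, the function $\hat f_b:=D/(\hat r+\hat H)$ solves
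\eqref{eq:interp} and has degree at most $m$. It is positive real exactly
when $\hat r\geq\underline{\hat r}$, and $0\leq\underline{\hat r}<\infty$.
\end{itemize}
Together, the families $f_0,f_1,\hat f_0,\hat f_1$ are described by a point
of $K_0$, a point of $K_1$ and four scalars, that is, by $2m+3$ real
parameters.
\end{Cy}

\begin{proof}
Everything except (ii) is read off from Lemma~\ref{La:interp} and
Theorem~\ref{Tm:param}. For (ii), apply (i) to the values $1/y_j$ and take
the reciprocal. This preserves the degree and, by Lemma~\ref{La:phase},
preserves positive realness in both directions.
\end{proof}

These are exactly the families of \cite{AL}. Indeed, let
$\eta(s)=\prod_j(s-x_j)$. The denominators used there are the real monic
polynomials $d$ of degree $m-1$ or $m$, not vanishing at the nodes, for
which $\eta/d$ is strictly positive real. By partial fractions and
Lemma~\ref{La:phase}, these are the polynomials $\eta D$ with $c$ a weight
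vector in $K_0$ or $K_1$, respectively. The matching numerators are
$\eta H$ and $\eta\hat H$. So Corollary~\ref{Cy:families} gives
Theorem~2.11, Propositions~2.13 and~2.16, and Observations~2.14 and~2.17 of
\cite{AL}.

\section{Examples and Concluding Remarks}\label{sec:examples}

\noindent{\bf A.}\quad
For $f(-1)=f(-3)=-1$, formula \eqref{eq:explicit} allows any $t\geq\frac83$.
The choice $t=3$ gives
\[
f(s)=\frac{3s^2+10s+5}{3s^2+14s+13}\,.
\]
Data of this kind show that the degree bound is sharp for every $m$. If all
$y_j$ equal $-1$ and $f$ is a positive real solution, then $f+1$ has $m$
zeros and is not identically zero. So $f$ has degree at least $m$.
\medskip

\noindent{\bf B.}\quad
Non-real nodes need no separate treatment. For $f(-1\pm i)=\mp i$, formula
\eqref{eq:explicit} with $t=4$ gives
\[
f(s)=\frac{2s^2+4s+5}{2s^2+5s+5}\,.
\]

\noindent{\bf C.}\quad
The upper bound in \eqref{eq:bound} can be attained. Take $m=1$,
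$x_1=-a<0$, $y_1<0$, $b=0$, $c_1=1$ and $\epsilon=a$. Then
$f(s)=y_1+r(s+a)$ and $\underline r=|y_1|/a=R$.
\bigskip

\noindent{\bf Concluding remarks}
\medskip

\noindent 1.\quad
In \cite{AL}, existence is obtained as a consequence of the
parametrization. It therefore depends on constructing strictly positive real
functions, on inverting them, and on a uniform lower bound for $\re\Delta$
over the half plane. Letting $b$ grow together with $r$ removes all three,
and replaces the supremum \eqref{eq:threshold} by the finite sum
\eqref{eq:small}.
\medskip

\noindent 2.\quad
The uniform lower bound for $\re\Delta$ is not needed for the
parametrization either. That bound is delicate when $b=0$, since $\Delta$
then has a pole at infinity. For example, $s+3/(s+4)$ vanishes at $-1$ and
$-3$ and has positive real part on the closed right half plane, yet its real
part tends to $0$ along the imaginary axis. Theorem~\ref{Tm:param} estimates
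only the phase of $\Delta$. It treats $b=0$ and $b\neq0$ together, with no
compactness argument.
\medskip

\noindent 3.\quad
The proof of Theorem~\ref{Tm:exist} uses the half plane only through
\eqref{eq:dist}. Let $\Omega$ be any non-empty open set whose closure
contains no node, and replace $|\re x_j|$ in \eqref{eq:small} by the
distance from $x_j$ to $\Omega$. The same lines then give an interpolant of
degree at most $m$ that is analytic and has positive real part in $\Omega$.
\medskip

\noindent 4.\quad
As in \cite{AL}, the families above are not claimed to contain every
positive real solution of degree at most $m$, and different parameters may
give the same function.

\end{document}
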